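# The Gap to the Outer Bound of the Gaussian Cognitive Interference Channel: Gaussian Signaling Can Be Off by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rini, Tuninetti and Devroye measured schemes for the Gaussian cognitive interference channel by their additive gap to the strong interference outer bound. They proposed to reduce this gap by detuning Costa's pre-coding coefficient. We ask how far the gap can be reduced, and show the following. (1) On an explicit family of channels indexed by $\eta\to0$, their general inner bound with Gaussian variables leaves a gap of order $\eta^6$, even with power control and blocks of any length. A binary primary signal with a reshaped dirty paper code divides this gap by a factor of order at least $\log(1/\eta)/(\log\log(1/\eta))^2$. (2) On the same family, no code brings the gap below order $\eta^7$. The exact order remains open. (3) Over all channels, the supremum of the per-user gap to this outer bound is exactly the logarithm of the golden ratio, about $0.694$ bits.

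## I. Introduction

The cognitive interference channel [4] has two transmitter-receiver pairs. The cognitive transmitter knows both messages, while the primary transmitter knows only its own. In Gaussian noise with strong interference at the primary receiver, the standard benchmark is the outer bound of [8], and inner bounds are usually evaluated with Gaussian variables. When the two differ, either side could be responsible. We show that Gaussian signaling can be responsible for all but a vanishing fraction of the difference.

**Past work.** Capacity was found in weak interference in [5], [6] and in very strong interference in [7]. Rini, Tuninetti and Devroye [1] added the "primary decodes cognitive" regime. They also observed that moving the pre-coding coefficient away from Costa's value [9] has a second-order cost for the cognitive user and a first-order benefit for the primary user. Their journal paper [2] proves a one-bit gap for all channels and shows by a broadcast argument that the outer bound can be loose. Further capacity results for Z-channels appear in [2], [10].

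Closest to our setting, Rini, Kurniawan and Goldsmith [3] combined the schemes of [7] and [1], using each on a different part of the boundary. Our examples lie near the place where these two schemes meet.

For the classical interference channel, non-Gaussian perturbations were studied in [11], [12], and [13] obtains a strict gain over Gaussian Han–Kobayashi coding with power control. Our concern is the size of such a gain relative to the whole gap.

**Contributions.**

1. We construct channels on which the gap of Gaussian signaling exceeds the gap of the capacity region by an arbitrarily large factor. Both gaps tend to zero on these channels.
2. For real positive cross gains and under two sign conditions, we give explicit lower bounds on the gap. One holds for all codes and the other for Gaussian signaling.
3. We find all pairs of rate losses from the outer bound that are achievable on every channel. This short argument replaces the one bit of [2] by the optimal constant for that bound.

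**Organization.** Section II gives the model and the known results we use. Section III states the main theorems and derives the example. Section IV finds the worst-case gap. Section V proves the lower and upper bounds of Section III, and Section VI concludes.

## II. Channel model and known results

The complex channel is
$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,$$
with $a\in\mathbb C$, $b>1$, unit-variance proper Gaussian noises and average power constraints $P_1,P_2>0$. The messages $W_1,W_2$ are independent and uniform. The input $X_1$ depends on both messages, $X_2$ depends only on $W_2$, and receiver $i$ decodes $W_i$.

Rates are in nats. We write $\mathcal C(x)=\log(1+x)$ and $X=(X_1,X_2)$, and $\asymp$ means equality up to positive constant factors. For $\alpha\in[0,1]$ put
$$S=\alpha P_1,\qquad c=\sqrt{(1-\alpha)P_1/P_2},\qquad V=X_1-cX_2,$$
$$H_1=1+S+|a+c|^2P_2,\qquad H_2=1+b^2S+(1+bc)^2P_2 .$$

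**Theorem II.1 (Outer bound of [8]; see [1]).** Every achievable pair is dominated by one of the points
$$O_\alpha=\big(\mathcal C(S),\ \log H_2-\mathcal C(S)\big).$$

For auxiliary variables $T,U$ define
$$A_1=I(U;Y_1|T)-I(U;X_2|T),\qquad A_2=I(X;Y_2|T,U)+I(U;X_2|T),$$
$$G=I(X;Y_2|T,U)-I(X;Y_1|T,U).$$

**Theorem II.2 (A special case of the inner bound of [2]).** Let $(T,U,X)$ satisfy the power constraints. Then $(R_1,R_{2c}+R_{2p})$ is achievable if the three rates are nonnegative and
$$R_1\le A_1,\qquad R_{2p}\le A_2,\qquad R_{2c}\le I(T;Y_1),$$
$$R_1+R_{2p}\le I(X;Y_2|T),\qquad R_1+R_{2p}+R_{2c}\le I(X;Y_2).$$
In particular, if $A_1\ge0$ and $A_1+A_2\le I(X;Y_2|T)$, one can achieve
$$R_1=A_1,\qquad R_1+R_2=\min\{I(X;Y_1)+G,\ I(X;Y_2)\}.\tag{1}$$

This is [2, Cor. IV.1] with $U_{2c}=T$, $U_{1c}=U$, $U_{2pb}=X_1$, $U_{1pb}$ constant and $R_{2pb}=0$. Constraint (19g) there is redundant because $b>1$. Continuous alphabets are handled by the usual quantization.

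By *Gaussian signaling* we mean the closure of the full region of [2, Cor. IV.1], with all variables jointly Gaussian given a time-sharing variable $Q$. We allow blocks of any length, improper Gaussians, and power constraints that hold only on average over $Q$.

Let $\Delta(\alpha)$ be the least $g\ge0$ for which $(O_\alpha-(g,g))^+$ is achievable. Define $\Delta_{\rm G}(\alpha)$ in the same way for Gaussian signaling. The *gaps* $\Delta$ and $\Delta_{\rm G}$ of a channel are the suprema over $\alpha$.

**Theorem II.3 (Matrix I-MMSE relation [14]–[16]).** Let $X\in\mathbb C^n\times\mathbb C^n$ have finite power and be finitely supported or Gaussian given $W$. Suppose that combinations $l_j(X_1,X_2)$ with real coefficients are observed in independent unit noises.

The mutual information $F$ between $X$ and the observations, given $W$, depends only on the quadratic form $\Gamma=\sum_j l_j^2$. It is nondecreasing, concave and continuously differentiable in $\Gamma$. Its derivative in the direction $l^2$ is the minimum mean square error (MMSE) of $l(X)$ given $W$ and the observations. This MMSE is nonincreasing in $\Gamma$.

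## III. New gap results

In this section and in Section V, $a$ is real and positive.

### A. Two parameters

Put
$$\theta=\frac{a+c}{1+S},\qquad m=1-b(a-\theta),\qquad U_\star=V+S\theta X_2 .$$
Thus $U_\star$ is Costa's auxiliary variable, and
$$Y_1=U_\star+\theta X_2+Z_1,\qquad Y_2=bU_\star+mX_2+Z_2.\tag{2}$$
Define
$$\delta=\log\frac{H_2}{H_1},\qquad \epsilon=\frac{\theta-|m|}{1+b}.$$

If $\delta\le0$, Gaussian superposition coding achieves $O_\alpha$: take $T=X_2$ and $U=V$ in (1), as in [3]. If $\delta=0$, the perfect pre-cancellation scheme of [1] achieves $O_\alpha$ when $\epsilon\le0$. So $\delta$ and $\epsilon$ measure how far the two known schemes are from working.

### B. Lower and upper bounds

**Theorem III.1 (Lower bounds on the gap).** Let $0<\alpha<1$, $\delta>0$ and $\epsilon>0$. Put
$$w_1=\frac{a(1+S)}{cH_1},\qquad w_2=\frac{b(1+S)}{cH_2},\qquad k=1+\frac{\theta^2}{\epsilon^2},\qquad k_{\rm G}=3+\frac{3(ab-1)^2}{\theta^2-m^2}.$$
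Then
$$\Delta(\alpha)\ge\frac{\delta}{2+w_1+(1+2/w_2)k},\qquad \Delta_{\rm G}(\alpha)\ge\frac{\delta}{2+w_1+(1+2/w_2)k_{\rm G}}.$$

For small $\epsilon$, $k$ grows like $\epsilon^{-2}$, while $k_{\rm G}$ grows only like $\epsilon^{-1}$. The next theorem shows that non-Gaussian inputs can use part of this room. Write
$$L(\eta)=\frac{\log(1/\eta)}{(\log\log(1/\eta))^2}.$$

**Theorem III.2 (Upper bounds on the gap).** Let $\mathcal K$ be a compact set of tuples $(a,b,P_1,P_2,\alpha)$ with $a,P_1,P_2>0$, $b>1$ and $0<\alpha\le1$. There are $K,\eta_0>0$ with the following property. If $0<\eta\le\eta_0$, and a tuple in $\mathcal K$ has $|\epsilon|\le\eta$ and $0\le\delta\le\eta^4$, then
$$\Delta_{\rm G}(\alpha)\le K\eta\delta,\qquad \Delta(\alpha)\le K\eta\delta/L(\eta).$$

### C. An unbounded separation

The channel $a=b=2$, $P_1=P_2=1$ satisfies the very strong interference condition with equality. It also satisfies the hypothesis of the one-bit theorem of [1] with equality. Our examples converge to this channel.

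**Theorem III.3 (Gaussian signaling is off by an unbounded factor).** Let
$$a=2,\qquad b=2-\eta^4,\qquad P_1=1,\qquad P_2=\frac{b^2-1}{3+2\eta^5}.$$
There is a constant $K$ such that, for all sufficiently small $\eta>0$,
$$\frac{\eta^6}{120}\le\Delta_{\rm G}\le K\eta^6,\qquad \frac{\eta^7}{100}\le\Delta\le\frac{K\eta^6}{L(\eta)}.$$
In particular, $\Delta_{\rm G}/\Delta\to\infty$ as $\eta\to0$.

*Proof.* The choice of $P_2$ gives $H_2-H_1=2\eta^4P_2(\eta-c)$. Both pointwise gaps therefore vanish when $c\ge\eta$.

For $0\le c\le\eta$ we have $0\le\delta\le\eta^5$ and
$$\theta=1+\tfrac c2+O(\eta^2),\qquad m=-1+c+O(\eta^2),\qquad \epsilon=\tfrac c2+O(\eta^2).$$
Theorem III.2 applies uniformly on this range and gives both upper bounds.

At $c=\eta/2$,
$$\delta\sim\frac{\eta^5}{6},\qquad w_1\sim w_2\sim\frac4{3\eta},\qquad k\sim\frac{16}{\eta^2},\qquad k_{\rm G}\sim\frac{18}{\eta}.$$
The two bounds of Theorem III.1 are then asymptotic to $\eta^7/96$ and $\eta^6/116$. ∎

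## IV. Perfect interference pre-cancellation

For the worst-case gap, Gaussian inputs and Costa's coefficient suffice. In this section $a$ is any complex number.

**Theorem IV.1 (Exact worst-case gap).** Let $g_1,g_2\ge0$. The point $(O_\alpha-(g_1,g_2))^+$ is achievable for every channel and every $\alpha$ if and only if
$$e^{g_2}(e^{g_1}-1)\ge1 .$$
Hence the suprema of $\Delta$ and $\Delta_{\rm G}$ over all channels both equal $\log\frac{1+\sqrt5}{2}$.

*Proof.* Assume the inequality and put $q=e^{g_1}-1$. If $S\le q$, the point is dominated by $O_0$, which beamforming achieves.

Otherwise let $V=V_c+V_p$, where $V_c,V_p,X_2$ are independent proper Gaussians of variances $S-q,\ q,\ P_2$. Take $T$ constant and
$$U=V_c+\frac{S-q}{1+S}(a+c)X_2 .$$
This is Costa's choice for noise variance $1+q$, so $A_1=\mathcal C(S)-g_1$. Also,
$$\log H_2-A_2=I(U;Y_2)-I(U;X_2)\le I(U;Y_2|X_2)=\log\frac{1+b^2S}{1+b^2q}\le\log\frac Sq\le\mathcal C(S)+g_2 .$$
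Theorem II.2 now gives the required point.

For necessity we use the broadcast argument of [2]. Take $a=1/b$, $P_2=1$ and $\alpha=1$. Both receivers observe a multiple of $X_1+X_2/b$, whose power is at most $P=(\sqrt{P_1}+1/b)^2$. By [17], every achievable pair satisfies
$$R_1\le\mathcal C(P)-\mathcal C(q'),\qquad R_2\le\mathcal C(b^2q')$$
for some $q'\ge0$. Substitute the required point and let $b\to\infty$. This gives $e^{-g_2}P_1/(1+P_1)\le e^{g_1}-1$. Now let $P_1\to\infty$. ∎

## V. Partial interference pre-cancellation

### A. On its limits: proof of Theorem III.1

We integrate an MMSE along a path of channels, a method used for the wiretap channel in [18]. Our path consists of channels that all have the same Costa variable $U_\star$.

**Lemma V.1.** Every achievable pair satisfies, up to $o(n)$,
$$nR_1\le A_1,\qquad n(R_1+R_2)\le I(X;Y_1)+G,\qquad n(R_1+R_2)\le I(X;Y_2)\tag{3}$$
for some $(T,U,X)$ with $X$ a finitely supported block of length $n$ meeting the power constraints. Every Gaussian signaling pair is a limit of pairs that satisfy (3) with $X$ Gaussian given $T$ and given $(T,U)$.

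*Proof.* Note that $I(X;Y_1)+G=I(T,U;Y_1)+I(X;Y_2|T,U)$. Note also that $Y_1$ is stochastically degraded with respect to $Y_2$ once $X_2$ is given.

For a code, take $T$ constant and $U=W_1$. The first two bounds follow from Fano's inequality and $I(W_1;X_2)=0$. The third follows from Fano's inequality and $I(W_2;Y_2)+I(X;Y_1|W_2)\le I(X;Y_2)$.

For Gaussian signaling, take $T=(Q,U_{2c})$ and $U=(U_{1c},U_{1pb})$ in [2, (19)]. Subtracting (19b) from (19j) gives the first bound. The combinations (19f)+(19i)−(19c) and (19d)+(19k)−(19c) bound the sum rate by, respectively,
$$I(T,U;Y_1)+I(E;Y_2|T')-I(E;U_{1pb}|T'),$$
$$I(T',E;Y_2)+I(U_{1pb};Y_1|T')-I(U_{1pb};E|T'),$$
where $T'=(T,U_{1c})$ and $E=(U_{2pb},X_2)$. The difference in the first line is at most $I(X;Y_2|T,U)$. The difference in the second is at most $I(X;Y_1|T',E)\le I(X;Y_2|T',E)$. These give the other two bounds. ∎

Write $W=(T,U)$. For $0<t\le1$ define
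$$Y^t=\sqrt t\,U_\star+\frac{\theta}{\sqrt t}X_2+Z,\qquad e(t)=\operatorname{mmse}(U_\star|W,Y^t),\qquad \ell=\frac1n\int_0^1e(t)\,dt .$$
By (2), $t=1$ gives the channel to receiver 1. In coordinates $(u,x)$ for $(U_\star,X_2)$, the quadratic forms of $Y_1$, $Y_2$ and $Y^t$ are
$$\Gamma_1=(u+\theta x)^2,\qquad \Gamma_2=(bu+mx)^2,\qquad \Gamma^t=(tu+\theta x)^2/t .$$
Differentiation gives
$$\frac{d\Gamma^t}{dt}=u^2-\frac{\theta^2}{t^2}x^2.\tag{4}$$

The next two lemmas show that $\ell$ is subtracted from the cognitive rate and that it controls the sum-rate gain $G$.

**Lemma V.2.** 
$$A_1\le n\,\mathcal C(S)+\frac{\mathbb E\|V\|^2-nS}{1+S}-n\ell .$$

*Proof.* Let $\Phi(t)=I(U;Y^t|T)=I(X;Y^t|T)-I(X;Y^t|W)$. Differentiate using Theorem II.3 and (4). Conditioning on $U$ cannot increase the MMSE of $X_2$, so the $x^2$ term is nonpositive. Hence
$$\Phi'(t)\le\operatorname{mmse}(U_\star|T,Y^t)-e(t).$$
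The identity
$$U_\star-\frac{S\sqrt t}{1+tS}\,Y^t=\frac{V-S\sqrt t\,Z}{1+tS}$$
bounds the first term by $(\mathbb E\|V\|^2+ntS^2)/(1+tS)^2$. Finally,
$$\Phi(t)\le I(U;X_2|T)+I(U;Y^t|T,X_2)\le I(U;X_2|T)+t\,\mathbb E\|U_\star\|^2 .$$
Integrate the derivative bound from $t$ to $1$ and let $t\to0$. ∎

**Lemma V.3.** If $\epsilon>0$, then $G\le kn\ell$. If in addition $X$ is Gaussian given $W$, then $G\le k_{\rm G}n\ell$.

*Proof.* Put $f(t)=F(\Gamma_2)-F(\Gamma^t)$, so that $f(1)=G$. Let $\tilde U,\tilde X$ be the errors in estimating $U_\star,X_2$ from $(W,Y^t)$. Norms and real inner products in this proof are in $L^2$. Concavity and (4) give
$$f(t)\le\|b\tilde U+m\tilde X\|^2-\tfrac1t\|t\tilde U+\theta\tilde X\|^2,\qquad f'(t)=\tfrac{\theta^2}{t^2}\|\tilde X\|^2-\|\tilde U\|^2 .$$
Suppose $f(t)>0$. The first inequality and the triangle inequality imply
$$b\|\tilde U\|+|m|\,\|\tilde X\|\ge\theta\|\tilde X\|-\|\tilde U\|,$$
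that is, $\|\tilde X\|\le\|\tilde U\|/\epsilon$. Since $b+|m|/\epsilon=\theta/\epsilon-1$, we obtain
$$(tf)'\le\|b\tilde U+m\tilde X\|^2-2\theta\langle\tilde U,\tilde X\rangle\le\Big[\big(\tfrac\theta\epsilon-1\big)^2+\tfrac{2\theta}\epsilon\Big]e(t)=k\,e(t).$$
Also $(tf)^+\le tF(\Gamma_2)\to0$ as $t\to0$. Integrating the derivative of $(tf)^+$ proves the first claim.

For the second claim put $\gamma=(ab-1)^2/(\theta^2-m^2)$. Since $b\theta-m=ab-1$, completing the square gives $\Gamma_2\le\Gamma_1+\gamma u^2$. Let $\psi(r)$ be the MMSE of $U_\star$ at the form $\Gamma_1+ru^2$. It is nonincreasing, so
$$G\le\int_0^\gamma\psi\le(1+\gamma)\int_0^1\psi .$$
For $0\le r<1$, the Cauchy–Schwarz inequality gives
$$\Gamma^{1-r}\le\frac{1+r}{1-r}\,(\Gamma_1+ru^2).$$
If $X$ is Gaussian given $W$, optimal estimators are affine in the observations. Multiplying the noise variance by a factor greater than one multiplies the error of a fixed affine estimator by at most that factor. Therefore $e(1-r)\ge\frac{1-r}{1+r}\psi(r)$. Both factors on the right are nonincreasing, so Chebyshev's integral inequality yields
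$$n\ell\ge(2\log2-1)\int_0^1\psi\ge\frac13\int_0^1\psi .$$
Thus $G\le3(1+\gamma)n\ell=k_{\rm G}n\ell$. ∎

*Proof of Theorem III.1.* Define $z$ by
$$\frac1n\operatorname{Re}\mathbb E[X_2^*X_1]=cP_2-\frac{(1+S)z}{2c}.$$
The power constraints give $\frac1n\mathbb E\|V\|^2\le S+(1+S)z$ and $\frac1n\mathbb E\|Y_i\|^2\le H_i(1-w_iz)$. By the three lemmas, up to vanishing terms,
$$R_1\le\mathcal C(S)+z-\ell,\qquad R_1+R_2\le\log H_1-w_1z+k\ell,\qquad R_1+R_2\le\log H_2-w_2z .$$
Suppose $R_1\ge\mathcal C(S)-g$ and $R_1+R_2\ge\log H_2-2g$. The first and third bounds give $-g\le z\le2g/w_2$ and $\ell\le(1+2/w_2)g$. The second then gives
$$\delta\le\big[2+w_1+(1+2/w_2)k\big]g .$$
For Gaussian signaling, replace $k$ by $k_{\rm G}$. ∎

### B. On its utility with Gaussian inputs

We now prove Theorem III.2. Implied constants depend only on $\mathcal K$, and $\eta$ is small. We may assume $\delta>0$. Following [1], we detune Costa's coefficient:
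$$U=U_\star+sX_2,\qquad s=-2\eta\,\frac{b+1}{b-1}\operatorname{sgn}m .$$
Given $U$, the two receivers see $X_2$ with gains $\theta'=\theta-s$ and $m'=m-bs$. We have
$$|m'|-\theta'\ge(b-1)|s|-(b+1)\epsilon\ge(b+1)\eta,$$
and hence
$$m'^2-\theta'^2\asymp\eta.\tag{5}$$

Let $X_2=T+X_p$, where $T,X_p,V$ are independent proper Gaussians of variances $P_2-\tau,\ \tau,\ S$. The variable $U_\star-\frac S{1+S}Y_1$ has variance $S/(1+S)$ and is independent of $(T,X_2,Y_1)$. Therefore
$$A_1=\mathcal C(S)-I(U;X_2|T,Y_1)=\mathcal C(S)-O(\eta^2\tau).$$
With $\tau'=\operatorname{Var}(X_2|T,U)\asymp\tau$, (5) gives $G=\mathcal C(m'^2\tau')-\mathcal C(\theta'^2\tau')\asymp\eta\tau$. Choose $\tau\asymp\delta/\eta$ so that $G\ge\delta$.

Here $A_2=O(\tau)$ and $I(X;Y_2|T)\ge\mathcal C(b^2S)>\mathcal C(S)$, so (1) applies. It gives sum rate $\log H_2$ and $R_1=\mathcal C(S)-O(\eta\delta)$. This proves the first bound of Theorem III.2.

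### C. On its utility with non-Gaussian inputs

We replace the weak Gaussian private signal by a strong binary signal that is sent rarely. Receiver 1 is unsure of this signal only in a window of width about $1/\xi$ around its decision threshold. By reshaping the law of $U$, we confine the cost of detuning to that window. This saves a factor $\xi^2$.

Put
$$\xi^2=\kappa L(\eta),\qquad \Lambda=\exp(K_0\,\xi^2\log^2\xi).$$
The constant $K_0$ depends only on $\mathcal K$ and is large enough for the bounds by $\Lambda$ stated below, including $\xi^4\le\Lambda$. We then fix $\kappa>0$ so small that $\Lambda\le\eta^{-1/10}$ for small $\eta$.

Steps 1–4 use one real dimension, scaled to have unit noise variance.

*Step 1: a band-limited sign function.* We use Ingham's product construction [19]. Let $J=\lceil(1+S)\xi^2\rceil$, and let $R$ have density proportional to
$$\prod_{j=1}^J\Big(\frac{\sin(r/j)}{r/j}\Big)^2 .$$
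The product exceeds $1/2$ on $[-1,1]$, so its integral exceeds $1$. The density is thus at most $(j!/|r|^j)^2$ for every $j\le J$. For $r\ge1$, take $j=\min(\lfloor r\rfloor,J)$ and integrate to get
$$\Pr[R>r]\le(j!/j^j)^2=O\big(e^{-\min(r,J)}\big).\tag{6}$$

The characteristic function $\hat\rho$ of $R$ vanishes outside $|\omega|\le2\sum_{j\le J}1/j$. With $\Omega=2\xi(1+\log J)$, define the odd function
$$\sigma(y)=\mathbb E\operatorname{sgn}(\xi y-R)=\frac2\pi\int_0^\Omega\hat\rho(\omega/\xi)\,\frac{\sin\omega y}{\omega}\,d\omega.\tag{7}$$

*Step 2: the input distribution.* Let $B$ be a uniform sign, $d=\xi/\theta$ and $X_2=dB$. Define $S'=S+O(\eta)$ by $1+S'=(a+c)/\theta'$, and put $v=1+1/S'$.

Start with $V\sim\mathcal N(0,S')$ independent of $B$. Then $U=V+S'\theta'X_2$ is exactly Costa's variable for the power $S'$. Indeed,
$$vU=Y_1+N',\qquad N'=V/S'-Z_1\sim\mathcal N(0,v),$$
and $N'$ is independent of $(B,Y_1)$. In particular, $U-Y_1-B$ is a Markov chain.

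Let $\sigma_0$ be the integral in (7) with an extra factor $e^{v\omega^2/2}$ in the integrand, so that $\mathbb E\,\sigma_0(y+N')=\sigma(y)$. Define the even function
$$\zeta(y)=d\,\big[y\sigma_0(y)-v\sigma_0'(y)\big]-\frac{y^2}{2(a+c)} .$$
It satisfies $|\zeta(y)|\le e^{O(\Omega^2)}(1+y^2)$. Gaussian integration by parts gives
$$\mathbb E\,\zeta(y+N')=d\,y\,\sigma(y)-\frac{y^2}{2(a+c)}+\text{const}.\tag{8}$$

Now multiply the joint law by $e^{s\zeta(vU)}$ and normalize. This is possible because $|\zeta(vU)|\le\Lambda(1+V^2)$ and $|s|\Lambda\to0$. Call the resulting law $\mathsf P$. Under $\mathsf P$ the noises remain standard and independent of $(U,B)$, and $B$ remains uniform by symmetry. The chain $U-Y_1-B$ also survives, because the weight depends only on $U$.

*Step 3: the loss.* Let $\mathsf Q$ be the reference law under which $B$, $N\sim\mathcal N(0,1+S)$ and $N'\sim\mathcal N(0,v)$ are independent and $Y_1=(a+c)dB+N$. Let $D$ be the relative entropy of the $\mathsf P$-law of $(B,Y_1)$ with respect to its $\mathsf Q$-law. By the Markov chain, under $\mathsf P$,
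$$I(U;Y_1)-I(U;X_2)=h(Y_1|B)-h(Z_1)=\frac12\Big[\mathcal C(S)+\frac{\mathbb E_{\mathsf P}V^2-S}{1+S}\Big]-D.\tag{9}$$

The remaining expectations in this step are under $\mathsf Q$. Since $\frac1{1+S}-\frac1{1+S'}=\frac s{a+c}$, the likelihood ratio of $(B,Y_1)$ is proportional to $\mathbb E[e^{s\Xi}|B,Y_1]$, where
$$\Xi=\frac{N^2}{2(a+c)}+\zeta(Y_1+N').$$
We have $|\Xi|\le\Lambda(1+N^2+N'^2)$, so $e^{s\Xi}=1+s\Xi+O(s^2\Lambda^2)$ in $L^2$. By (8),
$$\mathbb E[\Xi|B,Y_1]=-d\,Y_1\big(B-\sigma(Y_1)\big)+\text{const}.$$
Relative entropy is at most the $\chi^2$ divergence, so
$$D=O\Big(\eta^2d^2\,\mathbb E\big[Y_1^2(B-\sigma(Y_1))^2\big]+\eta^4\Lambda^4\Big).\tag{10}$$

By symmetry we may condition on $B=1$. The density of $Y_1$ is then
$$\nu\,e^{\xi y-y^2/(2+2S)},\qquad \nu\asymp e^{-(1+S)\xi^2/2}.$$
For $y<0$ use $|1-\sigma(y)|\le2$. For $y>0$, (6) gives $(1-\sigma(y))^2=O(e^{-2\xi y}+e^{-2J})$. The expectation in (10) is therefore
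$$O\Big(\nu\int_0^\infty y^2e^{-\xi y}\,dy+\xi^2e^{-2J}\Big)=O(\nu/\xi^3).$$

Compare this with
$$M=\operatorname{mmse}_{\mathsf Q}(X_2|Y_1)=d^2\,\mathbb E\operatorname{sech}^2(\xi Y_1).$$
Integrating only over $0\le y\le1/\xi$ shows that $M$ is at least a constant times $d^2\nu/\xi$. In particular $1/M\le\Lambda$, and (10) becomes
$$D=O(\eta^2M/\xi^2).\tag{11}$$

*Step 4: the gain.* By the scalar I-MMSE relation [14], under $\mathsf P$,
$$G_0:=I(X;Y_2|U)-I(X;Y_1|U)=\frac12\int_{\theta'^2}^{m'^2}\operatorname{mmse}\big(X_2\,\big|\,U,\sqrt r X_2+Z\big)\,dr .$$
For $s=0$ and $r=\theta^2$, the integrand equals $M$ by the Markov chain. For our $s$ and any $r$ in the interval, the law of $(B,U,\sqrt rX_2+Z)$ is within $O(\eta\Lambda)$ of that case in total variation. Squared errors are at most $4d^2$, so the integrand is $M+O(\eta\Lambda^2)=M(1+o(1))$. With (5) and (11), this gives
$$G_0\asymp\eta M,\qquad D/G_0=O(\eta/\xi^2).\tag{12}$$

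*Step 5: using the binary signal rarely.* Put independent copies of $\mathsf P$, scaled by $1/\sqrt2$, on the real and imaginary parts. This doubles both sides of (9) and the gain $G_0$. The input covariance $\Sigma_*$ of this *binary mode* is real, with entries $O(\xi^2)$.

Let $p=\delta/(2G_0)=O(\delta\Lambda/\eta)$, and define $\Sigma'$ by
$$(1-p)\Sigma'+p\Sigma_*=\Sigma:=\begin{pmatrix}P_1&cP_2\\cP_2&P_2\end{pmatrix}.$$
Since $\det\Sigma=SP_2>0$, the matrix $\Sigma'=\Sigma+O(p\xi^2)$ is positive definite. The scheme is as follows.

- With probability $p$, use the binary mode and let $T$ be a special symbol.
- Otherwise draw $X\sim\mathcal N_{\mathbb C}(0,\Sigma')$, let $T=X_2$, and let $U$ be the part of $X_1$ independent of $X_2$.

The power constraints hold, $\mathbb E|V|^2=S$, $\mathbb E|Y_i|^2=H_i$, and $G=2pG_0=\delta$.

In the Gaussian mode, $\operatorname{Var}(X_1|X_2)=\mathbb E_{\Sigma'}|V|^2+O(p^2\xi^4)$. Its conditional contribution to $A_1$ is therefore
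$$\mathcal C(S)+\frac{\mathbb E_{\Sigma'}|V|^2-S}{1+S}+O(p^2\Lambda).$$
When we average this with twice (9), the power terms cancel. Thus
$$A_1=\mathcal C(S)-2pD+O(p^2\Lambda).\tag{13}$$

Next, $Y_i$ has density $(1-p)\varphi_i+p\,q_i$, where $\varphi_i$ is a centered proper Gaussian density of variance $H_i+o(1)$. Under $\mathsf P$, the density of $V$ given $B$ is at most a constant times that of $\mathcal N(0,3S/2)$. So $q_i$ is at most a constant times a mixture of Gaussians with means $O(\xi)$ and variance at most $3H_i/2$. Hence $\chi^2(q_i\|\varphi_i)\le e^{O(\xi^2)}\le\Lambda$.

Among centered proper Gaussians, $\mathcal N_{\mathbb C}(0,H_i)$ is the closest to $P_{Y_i}$ in relative entropy. It follows that
$$\log H_i-I(X;Y_i)=D_{\rm KL}\big(P_{Y_i}\,\|\,\mathcal N_{\mathbb C}(0,H_i)\big)\le D_{\rm KL}(P_{Y_i}\|\varphi_i)\le p^2\Lambda.\tag{14}$$

Finally, $A_2=O(p)$ and $I(X;Y_2|T)\ge\mathcal C(b^2S)-o(1)$, so (1) applies. By (14) and $G=\delta$, its sum rate is $\log H_2-O(p^2\Lambda)$. Together with (12) and (13), this gives
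$$\Delta(\alpha)\le\delta\,\frac D{G_0}+O(p^2\Lambda)=O\Big(\frac{\eta\delta}{\xi^2}+\frac{\delta^2\Lambda^3}{\eta^2}\Big)=O\Big(\frac{\eta\delta}{L(\eta)}\Big).$$
The last step uses $\delta\le\eta^4$ and $\Lambda\le\eta^{-1/10}$. This completes the proof of Theorem III.2. ∎

## VI. Conclusion and future work

The gap to the strong interference outer bound can be reduced to the logarithm of the golden ratio on every channel, and no smaller constant works for all channels. Gaussian signaling attains this constant.

On individual channels, Gaussian signaling can overstate the gap by any factor. On the family of Theorem III.3, the detuning of [1] combined with rate splitting attains the best order available to Gaussian signaling. A non-Gaussian input to the same coding scheme removes all but a vanishing fraction of the remaining gap. The absolute rate gains in this example are very small, and we claim no practical advantage for it.

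We have not determined the order of $\Delta$ between $\eta^7$ and $\eta^6/L(\eta)$. Our construction stops at $\xi^2\asymp L(\eta)$ because removing the Gaussian smoothing in Step 2 amplifies $\zeta$ exponentially. It is open whether higher-dimensional inputs can avoid this loss.
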